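# Classification in Undominated Strategies: When Dictators Are Optimal and When They Can Be Beaten

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker must choose a classifier for points that are labeled by $n$ self-interested agents. When the agents share the same points, Meir, Procaccia and Rosenschein showed that a dictator approximates the optimal risk within $2n-1$, and a random dictator within $3-\frac2n$. The known lower bounds apply only to strategyproof mechanisms. We study all finite mechanisms, truthful or not, assuming only that agents avoid dominated messages.

We prove that in the worst case over concept classes, no deterministic mechanism beats $2n-1$. No randomized mechanism beats $3-\frac2n$ if it must also work for highly risk-averse agents. We obtain the exact optimum for every vector of agent weights, and the bounds survive iterated elimination of dominated messages.

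When the number of classifiers is fixed, giving up truthfulness helps by an unbounded factor. For every $m$ we construct a deterministic mechanism over $m$ alternatives that always selects the common favorite of all but an $m^{-O(m)}$ fraction of the agents. Its approximation ratio depends only on $m$ and on the aspect ratio of the class. For three equidistant classifiers we achieve ratio $7$, where deterministic strategyproof mechanisms cannot beat $2n-1$.

**Keywords:** Mechanism design, Classification, Undominated strategies, Voting, Approximation.

## 1 Introduction

Suppose that several experts label a common set of examples, and that each of them will have to live with the resulting classifier. An expert may then mislabel examples to pull the classifier her way. Meir, Procaccia and Rosenschein [14] address this with *strategyproof* (SP) mechanisms, under which mislabeling never pays. Their mechanisms for general concept classes pick one expert and ignore the others. Within the SP family little more can be done: deterministic mechanisms have ratio $\Omega(n)$ [14], and randomized ones have ratio at least $3-\frac2n$ [12].

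The decision maker, however, wants an accurate classifier, and truthful reports are only a means to that end. She could ask for vetoes, hold runoffs, or run an elaborate protocol in which the experts strategize freely. The existing lower bounds say nothing about such procedures. This paper asks whether dictatorship is forced by the experts' self-interest, or only by the demand for truthfulness.

### 1.1 Mechanisms that are not truthful

To evaluate an arbitrary mechanism we need an assumption on how it is played. The *pure rationality* assumption of [14] says that an agent uses a dominant strategy if she has one. We use its standard strengthening: an agent never sends a *dominated* message. This requires no prior, and no knowledge of the other agents. A mechanism is judged by the worst outcome that undominated messages can produce.

The revelation principle does not apply here. An agent may have many undominated messages, and the number of messages that a mechanism needs cannot be bounded in terms of the number of types [5]. Lower bounds must therefore handle arbitrary games.

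### 1.2 Overview of our results

Section 3 shows that truthfulness can be very costly. On a class of three equidistant classifiers, deterministic SP mechanisms cannot beat $2n-1$ as the dataset grows. A veto followed by a runoff achieves ratio $7$.

Section 4 shows that this advantage vanishes in the worst case over concept classes.

> **Dictators are optimal (Theorem 4.2).** Fix any agent weights. Among all finite deterministic mechanisms, the heaviest dictator has the best worst-case ratio. Among all finite randomized mechanisms that must work for every degree of risk aversion, the CRD mechanism of [14] has the best worst-case ratio. For equal weights the two ratios are $2n-1$ and $3-\frac2n$.

The hard class has $n$ concepts and VC dimension one. The proof rests on a partial substitute for the revelation principle. From any finite mechanism we extract a voting rule in which an agent cannot change the probability of an alternative by reordering the alternatives above it. Risk aversion matters only for randomized mechanisms, and we leave the randomized case with risk-neutral agents open.

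Section 5 shows that the number of concepts in this construction has to grow with $n$.

> **Supermajorities can be protected (Theorem 5.1).** For every $m\ge2$ there is a finite deterministic mechanism over $m$ alternatives with the following property, for $\delta_m=(4m^4)^{1-m}$. If agents of total weight above $1-\delta_m$ have the same unique favorite and avoid dominated messages, then that favorite is chosen, whatever the other agents send.

Both theorems also apply to ordinary elections. Consider the requirement that a candidate ranked first by all voters but one must win. By the Gibbard–Satterthwaite theorem, no deterministic SP rule meets it when $m\ge3$. With finite deterministic mechanisms and undominated strategies, we show that it is impossible when $n\le m$ and possible when $n>1/\delta_m$.

### 1.3 Related work

#### 1.3.1 Strategyproof learning

Dekel, Fischer and Procaccia [7] study incentives in regression. Our classification model and the dictatorial upper bounds come from [14]. The lower bounds of [12, 13, 14] encode rankings as labelings and then apply a characterization of SP voting rules. We use the same kind of encoding, but no such characterization is available in our setting. Balkanski and Zhu [2] extend the SP lower bounds to mechanisms that receive advice.

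#### 1.3.2 Implementation in undominated strategies

Jackson [11] showed that a single-valued rule implemented by a bounded mechanism must be SP. An approximation guarantee allows many outcomes, so it escapes that result. Our lower bound iterates his basic step, which replaces a message by an undominated one that is at least as good for another type.

Börgers [3] gave non-dictatorial mechanisms whose undominated outcomes are efficient. Mukherjee, Muto, Ramaekers and Sen [16] implemented the Pareto correspondence and other *tops-inclusive* correspondences, in which every agent's favorite remains a possible outcome. Further sufficient conditions appear in [17]. A ratio independent of $n$ requires that a lone dissenter's favorite be excluded. We know of no earlier finite mechanism that guarantees this for unrestricted preferences over three or more alternatives.

In settings with payments, Babaioff, Lavi and Pavlov [1] introduced approximation in undominated strategies, and Yamashita [19] proved the optimality of some dominant-strategy mechanisms. Börgers and Smith [4] improve on random dictatorship under a different criterion, based on interim utilities in equilibrium.

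#### 1.3.3 Voting

The invariance property that we extract is a one-sided form of Gibbard's *localized* condition [9]. We take the name *lower invariance* from Mennle and Seuken [15]. The use of Condorcet cycles against supermajority rules is classical [10]. The mechanism of Section 5 resembles Coombs' elimination rule [6], but it weights each round by the preceding margin.

## 2 Model and Notations

### 2.1 Classification with Shared Inputs

The agents $I=\{1,\dots,n\}$, $n\ge2$, have positive weights $w_i$ that sum to one. We write $w_{\max}$ for the largest weight. The agents share a public set $X$ of $k$ points, and agent $i$ has a private labeling $Y_i:X\to\{+,-\}$. A *dataset* is a profile of labelings.

We identify concepts that agree on $X$, so the concept class $\mathcal C$ is finite. Let $m=|\mathcal C|\ge2$. Let $d(f,g)$ be the fraction of $X$ on which $f$ and $g$ differ. The private, global and optimal risks are

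$$R_i(c)=d(c,Y_i),\qquad R_I(c)=\sum_i w_iR_i(c),\qquad r^*=R_I(c^*)=\min_{c\in\mathcal C}R_I(c).$$

Let $d_{\min}$ and $d_{\max}$ be the smallest and largest distances between distinct concepts. Their quotient $d_{\max}/d_{\min}$ is the *aspect ratio* of the class. A *ranking* is a strict linear order on $\mathcal C$, written from best to worst.

### 2.2 Mechanisms and Rational Play

A *finite mechanism* consists of finite message sets $A_1,\dots,A_n$ and a map $M$ from message profiles to lotteries over $\mathcal C$. It may depend on $\mathcal C$, $X$ and the weights, and it makes no payments. Finite interactive protocols are included, with a complete plan of play serving as a message.

An agent with *risk aversion* $\gamma>0$ minimizes $\mathbb E[e^{\gamma R_i(c)}]$. For $\gamma=0$ she minimizes $\mathbb E[R_i(c)]$. In a deterministic mechanism the value of $\gamma$ is irrelevant.

A message $s'\in A_i$ *dominates* $s$ if it is at least as good against every profile $s_{-i}$ of the other agents' messages, and strictly better against some profile. As in [3, 11], we consider domination by pure messages.

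**Definition 2.1.** *A mechanism is an $\alpha$-approximation in undominated strategies if, for every dataset and every $\gamma\ge0$, every profile of undominated messages yields expected global risk at most $\alpha r^*$.*

Our lower bounds allow the agents to reason further. Fix a common $\gamma$, and put $A_i^0(Y)=A_i$ for every labeling $Y$. Let $B_i^t=\bigcup_YA_i^t(Y)$. Obtain $A_i^{t+1}(Y)$ by deleting every message that is dominated for $Y$ by a member of $A_i^t(Y)$, when the other agents are confined to $B^t_{-i}$. A message *survives* for $Y$ if it is never deleted. Surviving messages are in particular undominated.

### 2.3 The Block Instance

In the instance $\mathcal B(m,b)$, where $b\ge m$, the set $X$ consists of $m$ blocks of $b$ points. Blocks and concepts are indexed by $\mathbb Z_m$, and concept $z$ is positive exactly on block $z$. This class has VC dimension one and aspect ratio one.

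If a labeling has $y_j$ positive points in block $j$, then concept $z$ makes

$$b+\sum_jy_j-2y_z$$

errors. Every ranking is therefore induced by each of the following two labelings.

- The *firm* labeling assigns the counts $b,m-2,m-3,\dots,0$ down the ranking. Up to an additive $m^2$, the top concept makes no errors and every other concept makes $2b$.
- The *faint* labeling assigns the counts $m-1,m-2,\dots,0$. Up to an additive $m^2$, every concept makes $b$ errors.

Call a dataset *$\epsilon$-realizable* if $\min_cR_i(c)\le\epsilon r^*$ for every $i$.

**Lemma 2.2.** *Fix $m$, the weights and $\epsilon>0$. The following holds for all large $b$. Let $G$ be a nonempty proper set of agents, of weight $W$. Suppose that the agents outside $G$ are firm with a common top $a$, and that a lottery gives probability $q$ to a concept $z\ne a$.*

1. *If the agents in $G$ are faint, then $r^*>0$ and the lottery has expected global risk at least $\left(1+2q\frac{1-W}W-\epsilon\right)r^*$.*
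2. *If they are firm with top $z$, and $W<\frac12$, then $r^*>0$, the dataset is $\epsilon$-realizable, and the lottery has expected global risk at least $\left(1+q\frac{1-2W}W-\epsilon\right)r^*$.*

*Proof.* The expected global risk is at least $r^*+q(R_I(z)-r^*)$. Measure risks in units of $b/k$ and let $b\to\infty$.

In the first case, $r^*\to W$ and $R_I(z)\to W+2(1-W)$. In the second, $r^*\to2W$ and $R_I(z)\to2(1-W)$, while $\min_cR_i(c)\to0$ for every $i$. There are finitely many choices of $G$ and of rankings, so one threshold for $b$ serves all of them and all $q\in[0,1]$. ∎

## 3 Choosing from Three Classifiers

We begin with the smallest case in which the Gibbard–Satterthwaite theorem applies. That theorem states that a deterministic SP rule on all ranking profiles, whose range has at least three alternatives, is a dictatorship on its range [8, 18]. The following consequence uses the approach of [13, 14].

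**Proposition 3.1.** *Suppose the weights are equal, and let $\epsilon>0$. For large $b$, every deterministic SP mechanism on $\mathcal B(3,b)$ has ratio at least $2n-1-\epsilon$.*

*Proof.* By strategyproofness, switching between two labelings that induce the same ranking cannot change the outcome. The mechanism thus defines an SP rule on rankings.

If this rule ever fails to select a unanimous top, then firm labelings give a ratio that tends to infinity with $b$. Otherwise the rule has a dictator. Make the dictator faint with top $z$, make the others firm with top $a\neq z$, and apply Lemma 2.2 with $q=1$ and $W=1/n$. ∎

To do better, a mechanism must be able to overrule a small minority.

**Definition 3.2.** *A deterministic mechanism is $\delta$-tolerant if it returns $a$ whenever agents of total weight above $1-\delta$ have $a$ as their unique best concept and send undominated messages. The remaining agents may send anything.*

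**Lemma 3.3.** *A $\delta$-tolerant mechanism is a $\left(1+\frac{2d_{\max}}{\delta d_{\min}}\right)$-approximation in undominated strategies. It returns $c^*$ whenever $r^*<\delta d_{\min}/2$.*

*Proof.* By the triangle inequality, an agent with $R_i(c^*)<d_{\min}/2$ has $c^*$ as her unique best concept. If the remaining agents weigh less than $\delta$, the outcome is $c^*$. Otherwise $r^*\ge\delta d_{\min}/2$, and every concept has global risk at most $r^*+d_{\max}$. ∎

The next lemma lets us prove tolerance without identifying the undominated messages.

**Lemma 3.4.** *Consider a deterministic mechanism. Suppose that for each concept $a$ there is a set $L_a$ of messages such that:*

1. *for every agent, every ranking with top $a$, and every message $s$, some $s'\in L_a$ is at least as good as $s$ against every $s_{-i}$;*
2. *the outcome is $a$ whenever agents of total weight above $1-\delta$ send messages from $L_a$.*

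*Then the mechanism is $\delta$-tolerant.*

*Proof.* Let an agent with unique best concept $a$ send an undominated message $s$. Break her other ties to obtain a ranking, and take $s'$ from the first condition. Since $s'$ does not dominate $s$, she is indifferent between them against every $s_{-i}$. Replacing $s$ by $s'$ therefore does not affect whether the outcome is $a$.

Make this replacement for the members of the supermajority, one at a time. The final outcome is $a$ by the second condition, so the original outcome was $a$ as well. ∎

---

**Mechanism 1** The Veto and Runoff Mechanism (**VR**), for $\mathcal C=\{0,1,2\}$

1. Each agent vetoes one concept, and casts a vote in each of the three pairs of concepts.
2. Let $v_z$ be the total weight that vetoes $z$. Concept $0$ is a *finalist* if $v_0\le\frac13$. Concept $z\in\{1,2\}$ is a finalist if $v_z<\frac13$.
3. If there is one finalist, **return** it. If there are two, **return** the weighted majority winner in that pair, with ties broken in a fixed order.

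---

Since $v_0+v_1+v_2=1$, the number of finalists is always one or two.

**Theorem 3.5.** *Mechanism 1 is $\frac13$-tolerant. In particular, for three equidistant concepts it is a $7$-approximation in undominated strategies, for any number of agents and any weights.*

*Proof.* Let $L_a$ consist of the messages that do not veto $a$ and that vote for $a$ in both of its pairs. If more than $\frac23$ of the weight sends such messages, then $a$ is a finalist and wins any runoff. This is the second condition of Lemma 3.4.

For the first condition, take an agent with ranking $a\succ c\succ z$. If she vetoes $a$, move her veto to $z$. The set of finalists can change only by gaining $a$, losing $z$, or both. Suppose that it changes.

- If the old winner was $a$, then the finalists changed from $\{a,z\}$ to $\{a\}$, so $a$ still wins.
- If the old winner was $c$, then $c$ remains a finalist. Either $z$ was lost, or $a$ was gained and the finalists are $\{a,c\}$. In both cases $z$ does not win.
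- If the old winner was $z$, the outcome cannot get worse.

Next, change her votes in the two pairs containing $a$ to $a$. This can only change the winner to $a$. The resulting message lies in $L_a$, and Lemmas 3.4 and 3.3 complete the proof. ∎

## 4 Arbitrary Concept Classes

Theorem 3.5 raises the hope of a deterministic mechanism with a constant ratio on every class. We now show that in the worst case the dictator cannot be improved upon at all.

### 4.1 The Optimal Ratios

Following [14], define

$$\alpha_{\mathbf w}=\Big(\sum_i\frac{w_i}{2-2w_i}\Big)^{-1},\qquad\beta_{\mathbf w}=\Big(\sum_i\frac{w_i}{1-2w_i}\Big)^{-1},$$

where the second quantity is used only when $w_{\max}<\frac12$. For equal weights, $\alpha_{\mathbf w}=2-\frac2n$ and $\beta_{\mathbf w}=1-\frac2n$.

Consider mechanisms in which every agent names a concept, and the choice of agent $i$ is adopted with a fixed probability $p_i$. Three such mechanisms appear in [14]:

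- **HD** always selects a fixed heaviest agent.
- **CRD** uses $p_i=\alpha_{\mathbf w}w_i/(2-2w_i)$.
- **RRD** uses $p_i=\beta_{\mathbf w}w_i/(1-2w_i)$.

We restate their analysis in the form that we need.

**Proposition 4.1** (after [14])**.** *In undominated strategies, **HD** has ratio at most $\frac2{w_{\max}}-1$ and **CRD** has ratio at most $1+\alpha_{\mathbf w}$. If $w_{\max}<\frac12$, then on $\epsilon$-realizable datasets **HD** has ratio at most $\frac1{w_{\max}}-1+\epsilon$ and **RRD** has ratio at most $1+\beta_{\mathbf w}+\epsilon$.*

*Proof.* For any $\gamma$, an undominated message of an agent with $p_i>0$ is a minimizer $c_i$ of $R_i$. For $j\ne i$ we have $R_j(c_i)\le R_j(c^*)+R_i(c^*)+R_i(c_i)$. Summing with weights gives

$$R_I(c_i)\le r^*+(1-2w_i)R_i(c^*)+R_i(c_i).$$

Bound the last term by $R_i(c^*)$ in general, and by $\epsilon r^*$ on $\epsilon$-realizable datasets. Then average over $p$, using $\sum_iw_iR_i(c^*)=r^*$. ∎

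**Theorem 4.2.** *Fix $n\ge2$, the weights and $\epsilon>0$. For all large $b$, the following holds for every finite mechanism $M$ on $\mathcal B(n,b)$.*

1. *If $M$ is deterministic, then some dataset with $r^*>0$ and some profile of surviving messages yield global risk at least $\left(\frac2{w_{\max}}-1-\epsilon\right)r^*$.*
2. *If $M$ is randomized, there is $\gamma_0=\gamma_0(M)$ such that for every $\gamma\ge\gamma_0$, some dataset with $r^*>0$ and some profile of surviving messages yield expected global risk at least $(1+\alpha_{\mathbf w}-\epsilon)r^*$.*

*If $w_{\max}<\frac12$, both statements also hold with $\epsilon$-realizable datasets, with the factors replaced by $\frac1{w_{\max}}-1-\epsilon$ and $1+\beta_{\mathbf w}-\epsilon$, respectively.*

The rest of this section proves the theorem.

### 4.2 A Substitute for the Revelation Principle

For a ranking $c_1\succ\dots\succ c_m$, define the *cautious order* on lotteries as follows. A lottery $p$ is at least as good as $p'$ if

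$$(p(c_m),\dots,p(c_1))\le_{\rm lex}(p'(c_m),\dots,p'(c_1)).$$

Thus the agent first minimizes the probability of her worst concept, then that of the second worst, and so on. On deterministic outcomes this order is the ranking itself.

A *closed system* for $M$ consists of nonempty sets $B_i\subseteq A_i$, subsets $U_i(\succ)\subseteq B_i$ for every ranking, and maps $T_{i,\succ}:B_i\to U_i(\succ)$. We require that for all $s\in B_i$ and $s_{-i}\in B_{-i}$,

$$M(T_{i,\succ}(s),s_{-i})\text{ is at least as good as }M(s,s_{-i})\text{ in the cautious order of }\succ.\tag{1}$$

A map $F$ from ranking profiles to lotteries is *lower invariant* if it has the following property. Whenever one agent changes her ranking but keeps its last $\ell$ entries in place, the probability of each of those $\ell$ concepts is unchanged.

**Lemma 4.3.** *Given a closed system for a finite mechanism $M$, one can choose messages $\sigma_i(\succ)\in U_i(\succ)$ such that*

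$$F(\succ_1,\dots,\succ_n)=M(\sigma_1(\succ_1),\dots,\sigma_n(\succ_n))$$

*is lower invariant.*

*Proof.* Fix an agent $i$. For a list $L$ of distinct concepts, let $\Gamma_L$ be the directed graph on $B_i$ that has an arc $s\to T_{i,\succ}(s)$ for every $s$ and every ranking $\succ$ ending with $L$. A *sink component* is a strongly connected component with no outgoing arc. Every nonempty set of vertices with no outgoing arc contains one, since $B_i$ is finite.

We choose a sink component $Q_L$ of $\Gamma_L$ by induction on the length of $L$. For the empty list, choose any sink component. Now let $L'$ be obtained by adding a concept to the front of $L$. Every arc of $\Gamma_{L'}$ is an arc of $\Gamma_L$, so none of them leaves $Q_L$. We may therefore choose $Q_{L'}\subseteq Q_L$.

A complete list is a ranking $\succ$. Take any $s\in Q_\succ$ and put $\sigma_i(\succ)=T_{i,\succ}(s)$. This message lies in $U_i(\succ)$ and in $Q_\succ$. It therefore lies in $Q_L$ for every final segment $L$ of $\succ$.

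Fix $L=(z_1,\dots,z_\ell)$ and $s_{-i}\in B_{-i}$. To each $s\in B_i$ associate the vector of probabilities that $M(s,s_{-i})$ gives to $z_\ell,\dots,z_1$, in this order. By (1), this vector is lexicographically non-increasing along every arc of $\Gamma_L$. Hence it is constant on the strongly connected set $Q_L$.

If $\succ$ and $\succ'$ both end with $L$, then $\sigma_i(\succ)$ and $\sigma_i(\succ')$ both lie in $Q_L$. They therefore give the same probability to each member of $L$. ∎

The rule $F$ need not be strategyproof. Lower invariance alone, however, limits the power of a supermajority.

**Lemma 4.4.** *Let $F$ be lower invariant on $\mathcal C=\mathbb Z_m$, and partition the agents into groups $(G_z)_{z\in\mathbb Z_m}$, some of which may be empty. There is a lottery $q$, and for each $z$ a ranking profile $\Pi^z$, such that:*

- *in $\Pi^z$, the agents in $G_z$ rank $z$ first and all other agents rank $z-1$ first;*
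- *$F(\Pi^z)$ gives $z$ probability $q(z)$.*

*If $F$ is deterministic, then $q$ is a point mass.*

*Proof.* Let $\Pi$ be the profile in which the members of $G_g$ have the ranking $g\succ g+1\succ\dots\succ g-1$, and put $q=F(\Pi)$.

Fix $z$. Every agent outside $G_z$ ranks $z-1$ immediately above $z$. For these agents, one at a time, move $z-1$ to the top. Each change keeps $z$ and everything below it in place, so the probability of $z$ stays $q(z)$. Let $\Pi^z$ be the final profile. ∎

### 4.3 Proof of the Lower Bound

*Proof of Theorem 4.2.* Take $m=n$, and let $b$ be as in Lemma 2.2. We first show that the surviving messages form a closed system.

Let a labeling induce the ranking $\succ$, and let $p\neq p'$ be lotteries. For large $\gamma$, the sign of

$$\sum_c(p(c)-p'(c))\,e^{\gamma R_i(c)}$$

is the sign of $p(c)-p'(c)$ at the worst concept where the lotteries differ. There are finitely many labelings, and $M$ has finitely many lotteries in its range. So there is $\gamma_0$ such that for all $\gamma\ge\gamma_0$, every labeling that induces a ranking compares these lotteries by its cautious order. If $M$ is deterministic, this holds for every $\gamma\ge0$.

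Fix such a $\gamma$. Two labelings that induce the same ranking $\succ$ have the same messages deleted at every stage. Let $U_i(\succ)$ be their common set of survivors, and let $B_i=\bigcap_tB_i^t$.

Dominance at each stage is a strict partial order on a finite set. Hence a message deleted at stage $t$ is dominated by one that is kept at that stage, against $B^t_{-i}\supseteq B_{-i}$. Starting from any $s\in B_i$ and following these replacements, we reach a survivor that is at least as good as $s$ against all of $B_{-i}$. Call it $T_{i,\succ}(s)$. This gives (1).

Apply Lemma 4.3, and then Lemma 4.4 with one agent in each group. Index the agents by their groups. We choose $z$ as follows.

- If $M$ is deterministic, take $z$ with $q(z)=1$.
- Otherwise take $z$ with $q(z)\ge\alpha_{\mathbf w}w_z/(2-2w_z)$. Such a $z$ exists because both sides sum to one.

Realize $\Pi^z$ by giving agent $z$ a faint labeling and every other agent a firm labeling. The messages $\sigma_i$ survive for these labelings. By Lemma 2.2, the ratio at this profile is at least

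$$1+2q(z)\frac{1-w_z}{w_z}-\epsilon.$$

This is at least $\frac2{w_{\max}}-1-\epsilon$ in the deterministic case, and at least $1+\alpha_{\mathbf w}-\epsilon$ in the randomized case.

For $\epsilon$-realizable datasets, make agent $z$ firm as well. In the randomized case choose $z$ with $q(z)\ge\beta_{\mathbf w}w_z/(1-2w_z)$. The second part of Lemma 2.2 gives the stated factors. ∎

The same argument covers any number of concepts.

**Corollary 4.5.** *Suppose that the weights are equal.*

1. *For every finite deterministic voting mechanism over $m$ alternatives, there is a ranking profile with an undominated play in which all but at most $\lceil n/m\rceil$ voters have the same top, and that top loses.*
2. *Let $m\le n$ and $\epsilon>0$. For large $b$, every finite deterministic mechanism on $\mathcal B(m,b)$ has ratio at least $\frac{2n}{\lceil n/m\rceil}-1-\epsilon$ in undominated strategies.*

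*Proof.* The undominated messages form a closed system with $B_i=A_i$. Apply Lemmas 4.3 and 4.4 with groups that are as equal in size as possible. For the second part, also apply Lemma 2.2. ∎

In particular, the tolerance $\frac13$ in Theorem 3.5 is the best possible.

**Remark 1.** The lower bound does not exploit tie-breaking by indifferent agents. The cautious order is antisymmetric, so two messages that are always equally good always produce the same lottery.

**Remark 2.** Theorem 4.2 also constrains the learning-theoretic setting of [14]. A learner that draws a fixed number of points uniformly from $X$ and asks for their labels is a finite randomized mechanism. Fix $\alpha<1+\alpha_{\mathbf w}$. On a suitable block instance and for small enough $\epsilon'>0$, no such learner guarantees risk $\alpha r^*+\epsilon'$ for every degree of risk aversion, however large its sample.

## 5 A Fixed Number of Classifiers

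Corollary 4.5 limits the tolerance of a mechanism to about $1/m$. We now show that for every $m$ some positive tolerance is attainable, independently of $n$.

A natural extension of Mechanism 1 would eliminate concepts one by one, with a fresh ballot for each set of survivors. The difficulty is that a change in an early ballot changes which later ballots are counted, and the agent may lose as a result. We resolve this in two steps. First, each later ballot is scaled by the margin that separates its concepts from the rest, so the final scores vary continuously. Second, the agent is given a move that strictly shifts *every* comparison within a ballot in her favor. Its direct effect then outweighs its indirect effects.

### 5.1 The Mechanism

Put

$$\eta=\frac1{4m^3},\qquad\delta_m=(4m^4)^{1-m},\qquad N=\frac{m^2}{\delta_m}.$$

For a vector of penalties $\pi\in\mathbb R^{\mathcal C}$ and a nonempty proper subset $K\subset\mathcal C$, define the *gap*

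$$g_K(\pi)=\max\Big\{0,\ \min_{c\notin K}\pi(c)-\max_{c\in K}\pi(c)\Big\}.$$

Call $K$ *separated* if its gap is positive. At most one set of each size is separated. By convention, $\mathcal C$ itself is always separated.

---

**Mechanism 2** The Margin-Weighted Elimination Mechanism (**MWE**)

1. For every $K\subseteq\mathcal C$ with $|K|\ge2$, agent $i$ submits a *ballot* $x_i^K$. This is a probability vector on $K$ whose entries are multiples of $1/N$, and it represents penalties.
2. Let $P^K=\sum_iw_ix_i^K$, extended by zero outside $K$. Set $\pi\leftarrow P^{\mathcal C}$.
3. **for** $j=m-1$ **down to** $2$: if a set $K$ of size $j$ is separated, call it *active* in round $j$, and set $\pi\leftarrow\pi+\eta\,g_K(\pi)P^K$.
4. **return** a concept with the smallest penalty, with ties broken in a fixed order.

---

The message set does not depend on $n$, and agents of equal weight are treated identically.

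**Theorem 5.1.** *For every $m\ge2$, every number of agents and all weights, Mechanism 2 is $\delta_m$-tolerant.*

We start with an observation. A round raises the penalties in its active set by less than the gap, so that set remains separated. This has two consequences.

- **(F1)** All penalties stay in $[0,1]$.
- **(F2)** If $K$ is active in some round, the winner belongs to $K$. Indeed, while $K$ is separated, any later active set is a proper subset of $K$. Such a round does not raise the largest penalty in $K$, so $K$ stays separated until the end.

### 5.2 An Improving Move

Fix a ranking, and let $K=\{c_0\succ c_1\succ\dots\succ c_{j-1}\}$. A *transfer on $K$* adds to the ballot $x_i^K$ the vector $v$ given by

$$v(c_0)=-\frac1N\binom j2,\qquad v(c_t)=\frac tN\quad(1\le t\le j-1).$$

The entries of $v$ sum to zero, so the transfer is feasible whenever $x_i^K(c_0)\ge\binom j2/N$. We extend $v$ by zero outside $K$.

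**Lemma 5.2.** *A feasible transfer never makes the outcome worse in the agent's ranking, whatever the other agents send.*

*Proof.* Round $h$ applies the map $\pi\mapsto\pi+\eta H_h(\pi)$, where

$$H_h(\pi)=\sum_{|J|=h}g_J(\pi)P^J.$$

We claim that

$$\|H_h(\pi)-H_h(\pi')\|_\infty\le2\|\pi-\pi'\|_\infty.\tag{2}$$

Write $e=\|\pi-\pi'\|_\infty$. Each $g_J$ differs by at most $2e$ between the two vectors, and each $P^J$ has entries in $[0,1]$. This proves (2) unless two different sets of size $h$ are separated in $\pi$ and $\pi'$. In that case each set has gap zero at the other vector, so both gaps are at most $2e$. Then $H_h(\pi)$ and $H_h(\pi')$ both have entries in $[0,2e]$, and (2) follows again.

Now compare the executions with and without a transfer on $K$ by agent $i$. If $K\ne\mathcal C$, the executions agree until round $j=|K|$. If $K$ is not active in that round, they agree throughout, and we are done.

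In the remaining cases, just after $P^K$ is used, the two penalty vectors differ by $\lambda v$ for some $\lambda>0$. Here $\lambda=w_i$ if $K=\mathcal C$, and $\lambda=\eta g_Kw_i$ otherwise. Both winners lie in $K$, by (F2).

The later rounds apply identical maps in the two executions, and there are fewer than $m$ of them. By (2), each one changes the difference between the penalty vectors by at most $2\eta$ times its current norm. The final difference $D$ therefore satisfies

$$\|D-\lambda v\|_\infty\le\big((1+2\eta)^m-1\big)\lambda\|v\|_\infty<\frac1{m^2}\cdot\lambda\cdot\frac{m^2}{2N}=\frac\lambda{2N}.$$

Here we used $(1+2\eta)^m\le e^{1/(2m^2)}<1+1/m^2$. Consecutive entries of $\lambda v$ along $K$ increase by at least $\lambda/N$. Hence

$$D(c_0)<D(c_1)<\dots<D(c_{j-1}).$$

Let $c$ be the old winner and $c'$ the new one, and let $\pi$ and $\pi+D$ be the final penalties. Then $\pi(c)\le\pi(c')$ and $\pi(c')+D(c')\le\pi(c)+D(c)$. It follows that $D(c')\le D(c)$, so $c'$ is ranked at least as high as $c$. ∎

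### 5.3 The Supermajority Wins

**Lemma 5.3.** *If $P^K(a)\le2\delta_m$ for every $K$ containing $a$, then Mechanism 2 returns $a$.*

*Proof.* Let $t_m$ be the largest initial penalty, so $t_m\ge1/m$. For $2\le j<m$, let $t_j$ be the $j$-th smallest penalty after round $j$. We claim that

$$t_{j+1}\le\frac m\eta\,t_j.\tag{3}$$

Let $u$ be the $j$-th smallest penalty before round $j$, and put $g=t_{j+1}-u$. If $g=0$, no set is active and $t_j=t_{j+1}$.

If $g>0$, the $j$ concepts with the smallest penalties form an active set $K$ with gap $g$. After the round, $t_j$ is the largest penalty in $K$, so $t_j\ge u$. Some entry of $P^K$ is at least $1/j$, so also $t_j\ge\eta g/j$. Thus $t_{j+1}=u+g\le(1+j/\eta)t_j$, which gives (3).

Since $m/\eta=4m^4$, the second smallest final penalty satisfies

$$t_2\ge m^{-1}(4m^4)^{2-m}.$$

All gaps are at most one by (F1). The final penalty of $a$ is therefore at most

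$$2\delta_m(1+m\eta)\le4\delta_m=m^{-4}(4m^4)^{2-m}<t_2.$$

So $a$ is the unique concept with the smallest penalty. ∎

*Proof of Theorem 5.1.* Let $L_a$ be the set of messages with $x^K(a)\le\delta_m$ for all $K$ containing $a$. We verify the two conditions of Lemma 3.4.

Given a ranking with top $a$ and any message, apply transfers on the sets containing $a$ for as long as one is feasible. Each transfer lowers an entry $x^K(a)$ by at least $1/N$, so the process ends. At that point $x^K(a)<m^2/N=\delta_m$ for every such $K$. By Lemma 5.2, the resulting message is at least as good as the original one against every $s_{-i}$.

If agents of total weight above $1-\delta_m$ send messages from $L_a$, then $P^K(a)\le2\delta_m$ for all $K$ containing $a$. By Lemma 5.3, the outcome is $a$. ∎

For classification we obtain two guarantees. The second does not depend on the distances within the class.

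**Theorem 5.4.** *Let $\mathcal C$ have $m$ concepts. The following hold for any number of agents and any weights.*

1. *Mechanism 2 is a $\left(1+2(4m^4)^{m-1}\frac{d_{\max}}{d_{\min}}\right)$-approximation in undominated strategies.*
2. *For every $\epsilon>0$ there is a finite deterministic mechanism under which every undominated play has global risk at most $r^*+\epsilon$, provided that $r^*<\epsilon\,5^{-m}\delta_m$.*

*Proof.* The first part follows from Theorem 5.1 and Lemma 3.3.

For the second, start with $\mathcal N=\mathcal C$ and $\rho=\epsilon5^{-m}$. While two members of $\mathcal N$ are at distance less than $4\rho$, delete one of them and multiply $\rho$ by $5$. Throughout this process, every concept of $\mathcal C$ is within $\rho$ of $\mathcal N$. At the end, $\epsilon5^{-m}\le\rho\le\epsilon$, and the members of $\mathcal N$ are at least $4\rho$ apart. Run Mechanism 2 on $\mathcal N$, or return its only member if $|\mathcal N|=1$.

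Choose $a\in\mathcal N$ with $d(a,c^*)\le\rho$. An agent with $R_i(c^*)<\rho$ has $R_i(a)<2\rho$, so $a$ is her unique best member of $\mathcal N$. The other agents weigh at most $r^*/\rho<\delta_m$. Since $\delta_m$ decreases with $m$, Theorem 5.1 shows that the outcome is $a$. Its global risk is at most $r^*+\rho\le r^*+\epsilon$. ∎

## 6 Discussion

Table 1 collects the results for equal weights.

| Concept classes and datasets | Mechanisms | Lower bound | Upper bound |
|---|---|---|---|
| All | deterministic | $2n-1$ (Th. 4.2) | $2n-1$ [14] |
| All | randomized | $3-\frac2n$ (Th. 4.2) | $3-\frac2n$ [14] |
| $\epsilon$-realizable, $\epsilon\to0$, $n\ge3$ | deterministic | $n-1$ (Th. 4.2) | $n-1$ (Prop. 4.1) |
| $\epsilon$-realizable, $\epsilon\to0$, $n\ge3$ | randomized | $2-\frac2n$ (Th. 4.2) | $2-\frac2n$ (Prop. 4.1) |
| $3$ equidistant concepts, worst $n$ | deterministic | $5$ (Cor. 4.5) | $7$ (Th. 3.5) |
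| $m$ equidistant concepts, worst $n$ | deterministic | $2m-1$ (Cor. 4.5) | $m^{O(m)}$ (Th. 5.4) |

*Table 1: Worst-case ratios of finite mechanisms in undominated strategies, with shared inputs. Randomized mechanisms must work for every degree of risk aversion.*

When the class may have as many concepts as there are agents, the dictatorial mechanisms of [14] are optimal in this sense among all finite mechanisms. Their worst-case loss is caused by self-interest, and insisting on truthfulness adds nothing to it. When a large population chooses deterministically among a few well-separated concepts, the factor of $n$ is caused by truthfulness alone.

### Future Work

Our randomized lower bound uses agents whose risk aversion is large relative to the mechanism. It does not rule out a ratio below $3-\frac2n$ for a non-truthful mechanism that may assume risk neutrality. Likewise, our bounds for nearly realizable datasets do not cover exactly realizable ones, so they do not settle the conjecture of [14] on that case.

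The best tolerance attainable with $m$ alternatives and arbitrarily many agents lies between $m^{-O(m)}$ and $1/m$, and it equals $1/m$ for $m=3$. Whether it is polynomial in $1/m$ is open. Mechanism 2 also uses exponentially many ballots, and a more compact mechanism would be needed in practice.

## A Infinite Message Sets

Following Jackson [11], a mechanism with arbitrary message sets is *bounded* if every dominated message is dominated by an undominated one.

**Theorem A.1.** *The deterministic bounds of Theorem 4.2 and Corollary 4.5 hold for all bounded deterministic mechanisms, with undominated messages in place of surviving ones.*

*Proof.* Take the groups and the profiles $\Pi$ and $\Pi^z$ from the proof of Lemma 4.4. It suffices to find $z$ and a profile of messages that are undominated for $\Pi^z$ and produce $z$. By boundedness, there are maps $T_{i,\succ}$ that take each message to an undominated message that is at least as good for $\succ$.

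Fix agent $i$. For $2\le j\le m$, let $\succ^j$ be her ranking in $\Pi$ with its $(j-1)$-th entry moved to the top. Thus $\succ^2$ is her ranking in $\Pi$. Take an integer $\Lambda>nm^2$, and define words of rankings by

$$V_2=(\succ^2),\qquad V_j=(\succ^jV_{j-1})^\Lambda\quad(3\le j\le m).$$

Call each of the $\Lambda$ factors of $V_j$ a *$j$-segment*. Starting from any message, apply the maps $T_{i,\succ}$ along the word $V_m$.

Choose an occurrence of $\succ^2$ uniformly at random, and let $s_i=s_i^2$ be the message just after it. For $j\ge3$, let $s_i^j$ be the message just after the first letter of the $j$-segment containing this occurrence. Each $s_i^j$ is undominated for $\succ^j$.

Fix $j\ge3$ and any $s_{-i}$. Consider the larger of $j-1$ and the position of the outcome in $\succ^2$. All rankings in $V_j$ agree in positions $j,\dots,m$, so this quantity never increases along a copy of $V_j$. It therefore changes within at most $m$ of the $\Lambda$ segments of that copy. Given the copy, the chosen segment is uniform. So except with probability $m/\Lambda$, the outcome is the $j$-th entry of $\succ^2$ under $s_i$ if and only if it is so under $s_i^j$. For $j=2$ this holds trivially.

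Make these random choices independently for all agents. For each $z$, go through the agents outside $G_z$ in a fixed order, and replace $s_i$ by $s_i^j$, where $j$ is the position of $z$ in agent $i$'s ranking in $\Pi$. The resulting profile is undominated for $\Pi^z$.

At each replacement, the other agents' messages are independent of agent $i$'s random choice. The replacement thus affects whether the outcome is $z$ with probability at most $m/\Lambda$. There are at most $nm$ replacements over all $z$, and $nm^2/\Lambda<1$. Hence in some realization none of them has such an effect. In that realization, $z=M(s_1,\dots,s_n)$ is as required. ∎
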